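# From Duality to Direct Transport: A Short Proof of Finite-Sample Wasserstein Fairness Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein audit reports the largest group disparity among distributions close to the sample. Ehyaei, Farnadi and Samadi (2025) showed that, with high probability, this value dominates the population disparity for every classifier in a parametric family. Their proof smooths the fairness score and applies a general theorem on distributionally robust optimization. We give a short, self-contained proof that works with the original score. One elementary tail bound shows that the sample understates every disparity by at most $O(N^{-1/2})$, and moving that much mass across the decision boundary closes the gap. For the order-$q$ distance and radius $\delta$, a budget $\delta^q$ of order $N^{-1/2}$ suffices, with an explicit constant independent of $\delta$. An example shows that this order is necessary, which corrects the previously announced radius for $q>2$.

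## 1 Introduction

Group-fairness metrics are estimated from data, and a sample can make a classifier look fairer than it is. The risk is greater when the same sample is used to select the classifier. A useful audit must therefore be valid for the whole model family at once.

Ehyaei, Farnadi and Samadi (2025), henceforth EFS, address this with distributionally robust optimization (DRO). Their criterion, $\varepsilon$-Wasserstein distributional fairness ($\varepsilon$-WDF), limits the disparity throughout a ball $\mathcal B_\delta(\mathbb P^N)$ around the empirical law. Let $f_\theta$ be the fairness score of the classifier with parameter $\theta$, and let $\mathbb P$ be the population law. Their main certification result (Theorem 4) states that, with probability at least $1-\sigma$,

$$
\sup_{\mathbb Q\in\mathcal B_\delta(\mathbb P^N)}\mathbb E_{\mathbb Q}[f_\theta]\ \ge\ \mathbb E_{\mathbb P}[f_\theta]\qquad\text{for all }\theta\in\Theta, \tag{1}
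$$

provided that

$$
N>\max\left(\frac{16(\alpha+\beta)^2}{\rho_0^2},\ \frac{\alpha^2}{\delta^2}\right). \tag{2}
$$

Here $\rho_0>0$ is a non-degeneracy constant. In the complete statement in their appendix, $\alpha$ and $\beta$ depend on the model, on $\sigma$ and on $\delta$.

EFS deduce (1) from a theorem of Le and Malick (2024) for continuous losses. Since $f_\theta$ is discontinuous, they introduce a smoothed score and control it through six lemmas. The imported theorem itself rests on strong duality, a nonsmooth analysis of the dual multiplier, and uniform concentration for the dual objective.

To prove (1), however, it is enough to exhibit one suitable $\mathbb Q$ for each $\theta$, and it need not be the worst case. We construct it by moving sample mass across the decision boundary until the population disparity is reached. This gives the following results:

- **A direct proof.** We derive (1) from a transport construction (Prop. 1) and a one-sided sampling bound (Prop. 2), both proved in full. No duality, smoothing or external uniform concentration theorem is used.
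- **Explicit certification.** We obtain (2) with $\beta=0$ and an explicit $\alpha$ (Thm. 1). The argument also covers two-sided audits with estimated group frequencies (Cor. 1).
- **The optimal radius.** A radius of order $N^{-1/(2q)}$ suffices and cannot be reduced in general (Prop. 3). For $q<2$ this improves the $N^{-1/4}$ radius of EFS.

Appendix A treats more general feature spaces, and Appendix B contains the proofs.

### 1.1 Related Work

Bounds of the form (1) can be obtained by making the ball contain the population law, at a rate that deteriorates with the feature dimension (Mohajerin Esfahani and Kuhn, 2018). Later analyses avoid this deterioration (Gao, 2023; Azizian et al., 2023; Le and Malick, 2024) and treat broader transport costs (Birrell and Shen, 2026). For indicator losses, Yang and Gao (2022) relate the robust value to the density near the decision boundary.

Our ingredients have established precedents. Moving fractions of sample points to the opposite decision region underlies the linear programs of Si et al. (2021, Prop. 1) and EFS (Thm. 3). Proposition 2 is a classical type of estimate, obtained by chaining with brackets (Dudley, 1978; Ossiander, 1987); Massart and Nédélec (2006) give a version without truncation. We keep it short by using nested lower brackets, whose nonnegative increments obey the inequality of Maurer (2003). The penalized minimization in Lemma 2 is the device of Ekeland (1974). Our contribution is to show that these elementary steps suffice for the certification theorem.

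## 2 Background and Foundations

**Data Model.** The observations $z_i=(x_i,a_i,y_i)$, $i\le N$, are independent copies of $Z=(X,A,Y)\sim\mathbb P$. Features lie in $\mathcal X\subset\mathbb R^n$, while the sensitive attribute and the label lie in finite sets $\mathcal A$ and $\mathcal Y$. We abbreviate $\mathbb E_{\mathbb Q}[\varphi]$ to $\mathbb Q\varphi$.

**Fairness Notions.** Fix disjoint groups $S_0,S_1\subset\mathcal A\times\mathcal Y$. Write $p_j=\mathbb P(S_j)>0$, $\hat p_j=\mathbb P^N(S_j)$ and $\mathbb P_j=\mathbb P(\cdot\mid S_j)$. A classifier $h_\theta:\mathcal X\to\{0,1\}$ has fairness score and population disparity

$$
f_\theta(z)=h_\theta(x)\left(\frac{\mathbf 1_{S_0}(a,y)}{p_0}-\frac{\mathbf 1_{S_1}(a,y)}{p_1}\right),\qquad F(\theta)=\mathbb Pf_\theta. \tag{3}
$$

The score takes values in $[-1/p_1,1/p_0]$, an interval of length $B:=1/p_0+1/p_1$.

**Ambiguity Set.** Let $q\in[1,\infty)$ and let $c$ be a ground cost. Then $W_q^q(\mathbb P^N,\mathbb Q)$ is the infimum of $\mathbb E[c^q]$ over couplings of the two laws. For $\delta>0$, the ball $\mathcal B_\delta(\mathbb P^N)$ consists of the laws $\mathbb Q$ on $\mathcal X\times\mathcal A\times\mathcal Y$ with $W_q(\mathbb P^N,\mathbb Q)\le\delta$.

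**Lower Tail Bound.** The following is the only concentration inequality we use.

**Lemma 1 (Lower Tail; Maurer, 2003).** *Let $s,u>0$, and let $\varphi\ge0$ satisfy $\mathbb P\varphi^2\le s^2$. With probability at least $1-e^{-u}$,*

$$
(\mathbb P-\mathbb P^N)\varphi\le s\sqrt{2u/N}.
$$

## 3 Robust Unfairness by Direct Transport

We work under the four assumptions of EFS.

**Assumption.**

- (i) **Classifier:** $h_\theta(x)=\mathbf 1\{g_\theta(x)\ge0\}$, where $g$ is continuously differentiable in $(\theta,x)$ and $\Theta\subset\mathbb R^K$ is a closed ball.
- (ii) **Gradient Lower Bound:** For some $\delta_0>0$, the dual norm $\|\nabla_xg_\theta(x)\|_*$ is bounded away from zero over all $\theta\in\Theta$ and $x\in\mathcal X$ with $|g_\theta(x)|\le\delta_0$.
- (iii) **Bounded Density:** With $\mathcal L_\theta=\{x:g_\theta(x)=0\}$, we have $\sup_\theta\mathbb P(d(X,\mathcal L_\theta)<r)=O(r)$ as $r\downarrow0$.
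- (iv) **Cost Function:** $c(z,z')=d(x,x')$ if $(a,y)=(a',y')$, and $c(z,z')=\infty$ otherwise.

As in their proof (EFS, Assumption 1 and Lemmas 7–8), $\mathcal X$ is compact and $d(x,x')=\|x-x'\|$ comes from a norm. We regard $g_\theta$ and its zero set as defined on $\mathbb R^n$, where EFS compute projections. Appendix A relaxes these conventions.

Let $\Delta$ be the diameter of $\mathcal X$. Let $d_+(x)$ and $d_-(x)$ be the distances from $x$ to the parts of $\mathcal X$ where $h_\theta=1$ and $h_\theta=0$, respectively. We take these distances to be finite, meaning that no classifier is constant on $\mathcal X$. The constant in (2) is

$$
\rho_0=\inf_{\theta\in\Theta}\left\{\mathbb P_0d_+^q+\mathbb P_1d_-^q\right\}.
$$

**Remark 1 (Constant Classifiers).** Nothing is lost by this exclusion. If $h_\theta\equiv0$, the inequality in (1) reads $0\ge0$. If $h_\theta\equiv1$, every law in the ball gives the value $\hat p_0/p_0-\hat p_1/p_1$. This is below $F(\theta)=0$ with probability tending to $1/2$, so the theorem would be false.

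Our first result bounds the cost of raising the sample disparity to a given target.

**Proposition 1 (Cost of Raising the Disparity).** *Fix a sample, a parameter $\theta$ and a target $v\le\hat p_0/p_0$. There is a law $\mathbb Q$ with*

$$
\mathbb Qf_\theta\ge v\qquad\text{and}\qquad W_q^q(\mathbb P^N,\mathbb Q)\le\Delta^q\,(v-\mathbb P^Nf_\theta)_+ .
$$

*The same holds if $p_0,p_1$ are replaced, here and in (3), by any numbers in $(0,1]$.*

We will take $v=F(\theta)$. The condition $\rho_0>0$ keeps this target away from $1$, so it is admissible with high probability. It remains to bound the shortfall $F(\theta)-\mathbb P^Nf_\theta$.

## 4 Finite-Sample Certification of Fairness

We first fix the constants. Let $D$ be the $\ell_\infty$ diameter of $\Theta$, and let $M=\sup_{\Theta\times\mathcal X}\|\nabla_\theta g_\theta(x)\|_1$. Take $\kappa>0$ strictly below the infimum in (ii). Choose $r_0\in(0,\delta_0/\kappa]$ so small that, for all $\theta\in\Theta$,

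$$
\|\nabla_xg_\theta(w)\|_*>\kappa\quad\text{whenever } d(w,\mathcal X)\le r_0\text{ and }|g_\theta(w)|\le\delta_0, \tag{4}
$$

$$
\mathbb P\big(d(X,\mathcal L_\theta)<r\big)\le r/r_0\quad\text{for }0<r\le r_0. \tag{5}
$$

Every sufficiently small $r_0$ satisfies (4), by continuity and compactness, and (5), by (iii). For $\sigma\in(0,1)$, set

$$
m=4+\left\lceil\frac{4MD}{\kappa r_0}\right\rceil,\qquad H=K\log m+\log\frac3\sigma,\qquad t=B\sqrt{\frac{2H}{N}} .
$$

Enclose $\Theta$ in a cube of side $D$ and repeatedly divide each side into $m$ equal parts. A *cell of level $k$* is a nonempty intersection of $\Theta$ with one of the closed cubes of side $Dm^{-k}$. We index cells by their cubes. There are at most $m^{Kk}$ cells of level $k$, and for $k\ge1$ each has one parent of level $k-1$.

Classifiers in a cell $C$ disagree exactly on the Borel set

$$
E_C=\Big\{x\in\mathcal X:\ \min_{\theta\in C}g_\theta(x)<0\le\max_{\theta\in C}g_\theta(x)\Big\}.
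$$

**Lemma 2 (Disagreement Within a Cell).** *Every cell $C$ of level $k\ge1$ satisfies $\mathbb P(X\in E_C)\le4^{-k}$.*

Because these probabilities decay geometrically, the sampling errors of successive levels can be summed.

**Proposition 2 (Uniform Shortfall).** *With probability at least $1-\sigma/2$,*

$$
F(\theta)-\mathbb P^Nf_\theta\le3t\qquad\text{for all }\theta\in\Theta.
$$

Combining the two propositions gives the certification theorem.

**Theorem 1 (Finite-Sample Guarantee for $\varepsilon$-WDF).** *In the setting of Section 3, suppose $\rho_0>0$, and put*

$$
\alpha_*=6B\Delta^q\sqrt{K\log m+\log(3/\sigma)}.
$$

*Then (1) holds with probability at least $1-\sigma$ whenever*

$$
N\ge\max\left(\frac{\alpha_*^2}{\rho_0^2},\ \frac{\alpha_*^2}{\delta^{2q}}\right). \tag{6}
$$

*In particular, it holds under (2) with $\alpha=\alpha_*\max(1,\delta^{1-q})$ and any $\beta\ge0$.*

An auditor does not know $p_0$ and $p_1$, and uses the score $\hat f_\theta$ obtained from (3) with $\hat p_j$ in place of $p_j$. The $\varepsilon$-WDF criterion requires $|\mathbb Q\hat f_\theta|\le\varepsilon$ throughout the ball. The same two propositions cover this version.

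**Corollary 1 (Two-Sided Audit).** *Under the hypotheses of Theorem 1 and (6), with probability at least $1-2\sigma$, both groups appear in the sample and*

$$
\sup_{\mathbb Q\in\mathcal B_\delta(\mathbb P^N)}|\mathbb Q\hat f_\theta|\ge|F(\theta)|\qquad\text{for all }\theta\in\Theta .
$$

*On this event, every $\varepsilon$-WDF classifier is $\varepsilon$-fair for the population.*

## 5 Sharpness of the Radius

Condition (6) involves the budget $\delta^q$. When the data are separated from the boundary, transport raises the disparity by only $O(\delta^q)$ (compare EFS, Prop. 6). This forces the exponent.

**Proposition 3 (Necessary Budget).** *There is a model satisfying the hypotheses of Theorem 1 for every $q$ in which, whenever $\sqrt N\,\delta_N^q\to0$, statement (1) with radius $\delta_N$ fails with probability at least $1/2-o(1)$.*

For $q=1$, Theorem 1 gives (2) with constants independent of $\delta$. For $q>1$ and $\sigma<1/2$, Proposition 3 shows that no such constants exist in general.

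Theorem 1 also implies the complete statement in the appendix of EFS. That statement uses a positive $\beta$ and

$$
\alpha=48\Big(2+\frac1{\lambda_0}\Big)\Big(\frac L\delta+\frac2{\lambda_0}\sqrt{2\log(4/\sigma)}\Big),
$$

where $L>0$ is explicit and $\lambda_0>0$ is only asserted to exist. A small enough $\lambda_0$ makes this expression exceed $\alpha_*\max(1,\delta^{1-q})$.

For $q\le2$ we have $\delta^{1-q}\le\max(1,1/\delta)$, so one $\lambda_0$ serves all $\delta$, and their $N^{-1/4}$ radius follows. For $q>2$, Proposition 3 rules out that radius, so $\lambda_0$ must be allowed to depend on $\delta$. The discrepancy arises because the radius in Le and Malick (2024) bounds the transport cost, and therefore corresponds to $\delta^q$.

## 6 Discussion

Each hypothesis has one role in the proof. The gradient and density conditions make nearby classifiers agree on most of the population. The condition $\rho_0>0$ leaves enough sample mass to move, and the diameter bounds the cost of moving it.

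Our constants depend on the population through $p_0$, $p_1$ and $r_0$, as those of EFS do through $p_0$, $p_1$ and $\lambda_0$. Charging the full diameter for each move gives the right order in the worst case, but it is conservative when much of the data lies near the boundary. We have not addressed the separate upper bound on the audit value (EFS, Prop. 5).

## A Theoretical Supplement

The proof of EFS uses a compact feature space and a norm, although their statement mentions neither. Small changes to our argument relax each restriction. They are not needed for Theorem 1.

**Proposition 4 (General Feature Spaces).**

*(a) Let $\mathcal X$ be any Borel set, with $M<\infty$ and $0<\rho_0<\infty$. Suppose that the bound in (ii) holds within a fixed positive distance of $\mathcal X$, and that each $g_\theta$ takes both signs on $\mathcal X$. Then (1) holds with probability at least $1-\sigma$ under (2). Here $\alpha$ is as in Theorem 1, with $\Delta$ the diameter of a suitable bounded subset of $\mathcal X$, and $\beta$ is independent of $\delta$.*

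*(b) Let $\mathcal X$ be compact and let $d$ be any continuous metric on it. Drop (ii), require only that $g$ be continuous on $\Theta\times\mathcal X$, and take $\mathcal L_\theta$ inside $\mathcal X$. Then Theorem 1 holds with an integer $m$ that depends on $\delta$.*

For $\mathcal X=\mathbb R^n$, the neighborhood and sign conditions in (a) follow from (ii) and the absence of constant classifiers.

## B Proof

**Proof of Lemma 1.** For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Hence $\mathbb Pe^{-\lambda\varphi}\le\exp(-\lambda\mathbb P\varphi+\lambda^2s^2/2)$ for $\lambda>0$. By independence and Markov's inequality,

$$
\Pr\big((\mathbb P-\mathbb P^N)\varphi>\eta\big)\le\exp\big(N(\lambda^2s^2/2-\lambda\eta)\big).
$$

Take $\eta=s\sqrt{2u/N}$ and $\lambda=\eta/s^2$. ∎

**Proof of Proposition 1.** Call a sample point *movable* if it is in $S_0$ with prediction $0$, or in $S_1$ with prediction $1$. Replace the features of each movable point by a point of $\mathcal X$ with the opposite prediction. The resulting empirical law $\mathbb P'$ has $\mathbb P'f_\theta=\hat p_0/p_0\ge v$.

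Each replacement costs at most $\Delta^q$ and raises $f_\theta$ by at least $1$. This transport therefore costs at most $\Delta^q(\mathbb P'f_\theta-\mathbb P^Nf_\theta)$.

If $v\le\mathbb P^Nf_\theta$, take $\mathbb Q=\mathbb P^N$. Otherwise take $\mathbb Q=(1-\tau)\mathbb P^N+\tau\mathbb P'$, with $\tau\in(0,1]$ chosen so that $\mathbb Qf_\theta=v$. Moving only the fraction $\tau$ of each atom multiplies both the cost and the gain by $\tau$. ∎

**Proof of Lemma 2.** Fix $\theta\in C$ and put $r=4^{-k}r_0$. By (5), it suffices to show that $d(x,\mathcal L_\theta)<r$ for each $x\in E_C$. Some $\theta'\in C$ gives $x$ the opposite prediction, so

$$
|g_\theta(x)|\le|g_\theta(x)-g_{\theta'}(x)|\le MDm^{-k}<\kappa r .
$$

Let $w$ minimize the continuous, coercive function $w\mapsto|g_\theta(w)|+\kappa\|w-x\|$ on $\mathbb R^n$. Comparison with its value at $x$ gives $\|w-x\|<r$ and $|g_\theta(w)|<\kappa r\le\delta_0$.

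Suppose $g_\theta(w)\ne0$. By (4), a small step in a suitable unit direction decreases the first term at a rate greater than $\kappa$. The second term increases at a rate at most $\kappa$, which contradicts minimality. Thus $w\in\mathcal L_\theta$. ∎

**Proof of Proposition 2.** For a cell $C$ of positive level, let $\ell_C=\min_{\theta\in C}f_\theta$ pointwise. This function is Borel, since it is determined by the group and by the signs of $\min_Cg_\theta$ and $\max_Cg_\theta$. For the cell of level $0$, let $\ell_C\equiv-1/p_1$. For every cell $C$ of level $k\ge0$ and every $\theta\in C$,

$$
0\le f_\theta-\ell_C\le B,\qquad \mathbb P(f_\theta\ne\ell_C)\le4^{-k}. \tag{A}
$$

The second bound is trivial for $k=0$ and follows from Lemma 2 for $k\ge1$.

Let $C$ have level $k\ge1$ and parent $C'$. For $\theta\in C$ we have $0\le\ell_C-\ell_{C'}\le f_\theta-\ell_{C'}$, so (A) gives $\mathbb P(\ell_C-\ell_{C'})^2\le B^24^{1-k}$. By Lemma 1 with $u=kH$,

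$$
(\mathbb P-\mathbb P^N)(\ell_C-\ell_{C'})\le2^{1-k}\sqrt k\;t \tag{B}
$$

except with probability $e^{-kH}$. The probability that (B) fails for some cell is therefore at most

$$
\sum_{k\ge1}m^{Kk}e^{-kH}=\sum_{k\ge1}(\sigma/3)^k\le\sigma/2 .
$$

Suppose (B) holds for all cells. Given $\theta$ and $J\ge1$, choose a cell $C\ni\theta$ of level $J$. Sum (B) over $C$ and its ancestors of positive level. The sum telescopes, and the function at level $0$ is constant. By Jensen's inequality,

$$
(\mathbb P-\mathbb P^N)\ell_C\le2t\sum_{k\ge1}2^{-k}\sqrt k\le2t\Big(\sum_{k\ge1}2^{-k}k\Big)^{1/2}=2\sqrt2\,t\le3t .
$$

Together with (A), this gives

$$
\mathbb P^Nf_\theta\ \ge\ \mathbb P^N\ell_C\ \ge\ \mathbb P\ell_C-3t\ \ge\ F(\theta)-B4^{-J}-3t .
$$

Let $J\to\infty$. ∎

**Proof of Theorem 1.** Since $4\sqrt2<6$, condition (6) gives

$$
4t\Delta^q\le\alpha_*/\sqrt N\le\min(\rho_0,\delta^q). \tag{C}
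$$

We have $d_+\le\Delta\mathbf 1\{h_\theta=0\}$ and $d_-\le\Delta\mathbf 1\{h_\theta=1\}$. Hence, for every $\theta$,

$$
1-F(\theta)=\mathbb P_0(h_\theta=0)+\mathbb P_1(h_\theta=1)\ge\rho_0/\Delta^q\ge t .
$$

Lemma 1 with $\varphi=\mathbf 1_{S_0}/p_0$, $s=B$ and $u=H$ shows that $\hat p_0/p_0\ge1-t$, except with probability $e^{-H}\le\sigma/3$. With probability at least $1-\sigma$, this bound and Proposition 2 hold together.

On that event, every $\theta$ satisfies $F(\theta)\le\hat p_0/p_0$. Proposition 1 then supplies a law $\mathbb Q$ with

$$
\mathbb Qf_\theta\ge F(\theta),\qquad W_q^q(\mathbb P^N,\mathbb Q)\le3t\Delta^q\le\delta^q .
$$

This proves (1). Finally, (2) with the stated $\alpha$ implies (6), because $\alpha\ge\alpha_*$ and $\alpha/\delta\ge\alpha_*/\delta^q$. ∎

The proof of the main theorem is now complete. The remaining proofs concern the additional results.

**Proof of Corollary 1.** The quantity $\zeta=|\hat p_0/p_0-1|+|\hat p_1/p_1-1|$ is the maximum of $(\mathbb P-\mathbb P^N)\varphi$ over the four functions $\varphi=\pm\mathbf 1_{S_0}/p_0\pm\mathbf 1_{S_1}/p_1$. After adding a constant, each takes values in $[0,B]$. Lemma 1 gives $\zeta\le t$ except with probability $4e^{-H}\le\sigma/3$. Proposition 2, applied to both orderings of the groups, gives $\sup_\theta|F(\theta)-\mathbb P^Nf_\theta|\le3t$ except with probability $\sigma$.

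Suppose both bounds hold. Since $\rho_0\le2\Delta^q$, (C) gives $t\le1/2$, so $\hat p_0,\hat p_1>0$. Moreover $|\mathbb P^N\hat f_\theta-\mathbb P^Nf_\theta|\le\zeta$, and hence $|F(\theta)-\mathbb P^N\hat f_\theta|\le4t$.

Given $\theta$, order the groups so that $F(\theta)\ge0$. Apply Proposition 1 to $\hat f_\theta$ with target $F(\theta)\le1$. The cost is at most $4t\Delta^q\le\delta^q$. ∎

**Proof of Proposition 3.** Take $\mathcal X=[-2,2]$ with the usual distance, $\Theta=[-1,1]$ and $g_\theta(x)=x-\theta$. Let $X$ be uniform on $\{-2,2\}$, let $A$ be an independent fair bit, and put $S_j=\{A=j\}$. All mass is at distance at least $1$ from every decision boundary. The assumptions therefore hold, and $\rho_0\ge1$.

At $\theta=0$, the score $f_0(Z)$ has mean $0$ and variance $2$. Changing the prediction of a sample point requires a move of length at least $2$ and changes its score by $2$. Thus $f_0(z')-f_0(z_i)\le c(z_i,z')^q$ for every $z'$. Integrating over couplings gives

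$$
\sup_{\mathbb Q\in\mathcal B_{\delta_N}(\mathbb P^N)}\mathbb Qf_0\le\mathbb P^Nf_0+\delta_N^q .
$$

If $\sqrt N\delta_N^q\to0$, the central limit theorem shows that the right side is below $F(0)=0$ with probability tending to $1/2$. ∎

**Proof of Proposition 4.** (a) Conditions (4) and (5) can still be met, so Lemma 2 and Proposition 2 are unchanged. By (iii), $\mathbb P(g_\theta(X)=0)=0$, and dominated convergence shows that $F$ is continuous. If $F(\theta)=1$ for some $\theta$, then $\rho_0=0$. Therefore $\gamma:=1-\max_\Theta F>0$.

Points at which $g_\theta$ is positive or negative keep their signs for nearby parameters. By compactness of $\Theta$, some finite subset of $\mathcal X$ meets both decision regions of every classifier. Choose a bounded Borel set $\mathcal X_0\subset\mathcal X$ containing it, with $B\,\mathbb P(X\notin\mathcal X_0)\le\gamma/2$. Put $\Delta=\operatorname{diam}\mathcal X_0$ and $\beta=\alpha_*\rho_0/(\gamma\Delta^q)$. Then (2) gives $4t\le\gamma$ and $4t\Delta^q\le\delta^q$.

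In Proposition 1, move only points of $\mathcal X_0$, with destinations in $\mathcal X_0$. The same cost bound holds for every target $v\le\mathbb P^Nb$, where

$$
b(z)=\frac{\mathbf 1_{S_0}(a,y)\,\mathbf 1\{x\in\mathcal X_0\}}{p_0}-\frac{\mathbf 1_{S_1}(a,y)\,\mathbf 1\{x\notin\mathcal X_0\}}{p_1}.
$$

Here $\mathbb Pb\ge1-\gamma/2$. Lemma 1, applied to $b+1/p_1\in[0,B]$, gives $\mathbb P^Nb\ge1-\gamma/2-t\ge\max_\Theta F$ except with probability $\sigma/3$. On this event and that of Proposition 2, each target $F(\theta)$ is reached at cost at most $3t\Delta^q\le\delta^q$.

(b) Let $\omega(m)$ be the largest value of $\mathbb P(X\in E_C)$ over cells of level $1$. We claim that $\omega(m)\to0$ as $m\to\infty$. Otherwise, by compactness, some sequence of cells $C_j$ shrinks to a point $\theta$ while $\mathbb P(X\in E_{C_j})$ stays bounded away from zero. A point $x$ with $g_\theta(x)\ne0$ belongs to only finitely many $E_{C_j}$, and (iii) gives $\mathbb P(g_\theta(X)=0)=0$. Dominated convergence yields a contradiction.

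Choose $m\ge4$ with $B\omega(m)\le\delta^q/(2\Delta^q)$. Using only level $1$ in the proof of Proposition 2, we obtain, with probability at least $1-\sigma/2$,

$$
F(\theta)-\mathbb P^Nf_\theta\le t+B\omega(m)\le\delta^q/\Delta^q\qquad\text{for all }\theta,
$$

where the last step uses (C). The proof of Theorem 1 applies with this bound in place of $3t$. ∎
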